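\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathrm E}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\mad}{\operatorname{mad}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Honest Uniform Credible Regions for Spectral Density Matrices:\\ A Matrix Gamma Process of Growing Intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meier, Kirch and Meyer modeled the spectral density matrix of a time series by a Bernstein polynomial with weights from a matrix Gamma process. Their uniform credible regions undercovered in simulations, and they asked whether honest uncertainty quantification is possible. We show that it is, with the same basis, Whittle's likelihood and no inflation, if the degree undersmooths slightly and the intensity of the process grows at a suitable rate. The prior is restricted to bounded eigenvalues. The time series may be nonlinear and non-Gaussian, but is short-range dependent with all moments finite. Its spectral density has smoothness $s>1$ and takes values in the mean domain of the process, which can be made to contain any given compact set of positive definite matrices. We prove a Bernstein--von Mises theorem in a weighted supremum norm. Uniform credible regions then have at least nominal asymptotic coverage, which any fixed shrinkage destroys, and pointwise intervals are asymptotically exact. Away from the frequencies $0$ and $\pi$, the width is minimax up to logarithms. For self-similar spectral densities, honesty and this width are retained when $s$ is unknown.
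\end{abstract}

\noindent\emph{MSC:} Primary 62G15, 62M15, 60G57; secondary 62G20.\\
\emph{Keywords:} Bernstein--von Mises theorem, completely random measures, frequentist coverage, Whittle likelihood.

\section{Introduction}

Bayesian spectral analysis is attractive because a single posterior sample yields both an estimate and a statement about its uncertainty. A standard procedure for univariate series is that of \citet{CGR}, who combined Whittle's likelihood with the random Bernstein polynomials of \citet{Pet}. \citet{MKM} carried it over to multivariate series by drawing the weights from a Hermitian positive definite (Hpd) Gamma process. For Gaussian data and a prior with truncated eigenvalues, they proved consistency and, at smoothness $1<s\le2$, a Hellinger rate $n^{-s/(2s+2)}$ up to logarithms.

These results do not say whether the reported uncertainty can be trusted. In the simulations of \citet{MKM}, uniform 90\% credible regions had coverage 0.37 and 0.44. The authors suspected the slow approximation by Bernstein polynomials, which is also behind the suboptimal rates of \citet{Gho} and \citet{KV}. The first open problem in their conclusion asks for credible regions that are asymptotically confidence regions. Since then, \citet{Tang} have proved consistency for univariate non-Gaussian series, and \citet{Kirch} have proved a Bernstein--von Mises theorem for regression coefficients, with the spectral density as a nuisance parameter. We know of no coverage theorem for the spectral density itself. The problem persists in practice: applying the prior with a blocked likelihood to series of length 819,200, \citet{Liu} report pointwise coverage near 0.67 at level 0.90 in one of their two models.

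We answer the question affirmatively within the same family of priors. We fix the degree $k$ and multiply both parameters of the Gamma process by a factor $M$. The admissible range is
\[
k\ge(n\log^3n)^{2/(2s+1)},\qquad n^\delta k\le M\le n^{1/2-\delta}k^{1/4},
\]
which for small $\delta>0$ is nonempty at every smoothness $s>1$. We keep the eigenvalue truncation. We assume short-range dependence with all moments finite, and that the true spectral density takes its values in the mean domain of the process (Section~\ref{sec:process}). Then the uniform regions of \citet{MKM}, based on posterior medians and median absolute deviations, are honest over all frequencies and matrix entries. Their radius is correct to first order, and pointwise intervals have exact limiting coverage. At the smallest admissible degree, the width on compact subsets of $(0,\pi)$ is $n^{-s/(2s+1)}$ up to logarithms, also for $s>2$. So the Bernstein basis prevents neither honesty nor nearly minimax rates. Under self-similarity, the degree can be selected from the data.

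That undersmoothing can give coverage is known from Gaussian models \citep{KVZ}, and adaptive versions go back to \citet{SVZ}. Credible bands for series and Gaussian process priors were studied by \citet{CN}, \citet{YG}, \citet{YBP} and \citet{YK}. \citet{Rou} obtained nearly minimax rates for beta mixtures with free locations by correcting the mixing density, an idea that we also use. Frequentist simultaneous inference for spectral densities rests on lag-window estimators \citep{LW,WZ,KLP}.

The difficulty here is that the data identify only about $\sqrt k$ combinations of the $k$ matrix weights, so the prior does not wash out. It is moreover non-Gaussian and in general has no explicit density. Like \citet{BN}, we pass to a log-concave surrogate posterior. The contraction theorem of \citet{Caf} couples its fluctuations with a Gaussian process, at no cost in dimension. The main work is to locate its center. For this we combine a leave-one-out (cavity) argument with an estimate in the style of \citet{CT}.

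Section~\ref{sec:process} introduces the process and its mean domain, and Section~\ref{sec:inference} the posterior and the credible regions. Section~\ref{sec:asymp} states the results. Section~\ref{sec:ill} gives examples and Section~\ref{sec:concl} lists open points. All proofs are in the Appendix.

\section{Hpd Gamma Process}\label{sec:process}

Let $\mathcal S_d$ be the real space of Hermitian $d\times d$ matrices, with inner product $\ip AB=\tr(AB)$. We write $|\cdot|$ for the Euclidean norm on $\mathcal S_d$ and on $\mathcal S_d^k$. Let $\mathcal S_d^+$ be the cone of Hpd matrices and $\bar{\mathbb S}_d^+$ the set of positive semidefinite matrices of trace one.

\subsubsection*{Growing intensity}
Fix a finite measure $\alpha$ on $\bar{\mathbb S}_d^+$ whose support spans $\mathcal S_d$, and a measurable function $\beta$ on $\bar{\mathbb S}_d^+$ that is bounded away from $0$ and $\infty$. For $M>0$, consider a Poisson process on $[0,\pi]\times\bar{\mathbb S}_d^+\times(0,\infty)$ with mean measure
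\[
Mr^{-1}e^{-M\beta(U)r}\,d\omega\,\alpha(dU)\,dr,
\]
and let $\Phi$ be the sum of $rU\delta_\omega$ over its points. This is the process $\operatorname{GP}_{d\times d}(M\alpha,M\beta)$ of \citet{MKM}, whose increments have the matrix Gamma laws of \citet{PS}. We call $M$ the \emph{intensity}. The mean of $\Phi$ does not depend on it.

Put $K=k-1$ and $m=M/k$. The weights $\theta_j=k\Phi((j\pi/k,(j+1)\pi/k])$, $j=0,\dots,K$, are iid, and Campbell's formula gives
\begin{equation}\label{eq:cgf}
\log\E e^{\ip t{\theta_j}}=m\Lambda(t/m),\qquad
\Lambda(t)=-\pi\int\log\Big(1-\frac{\ip tU}{\beta(U)}\Big)\alpha(dU).
\end{equation}

\subsubsection*{The mean domain}
On the open convex set $\mathcal T=\{t:\operatorname{ess\,sup}_\alpha\ip tU/\beta(U)<1\}$, the function $\Lambda$ is smooth with positive definite Hessian. Hence $\nabla\Lambda$ is a diffeomorphism from $\mathcal T$ onto an open set $\mathcal M\subset\mathcal S_d^+$, the \emph{mean domain}.

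\begin{lemma}\label{lem:domain}
(a) We have $\mathcal M=\mathcal S_d^+$ if $d=1$, and also if $d=2$, $\beta$ is constant and $\alpha$ is uniform on the projections of rank one.

(b) For every $d$ and every compact $\mathcal K\subset\mathcal S_d^+$, there is a pair $(\alpha,\beta)$ with $\mathcal K\subset\mathcal M$ such that $\alpha$ has a Lebesgue density bounded away from $0$ and $\infty$.
\end{lemma}

\begin{remark}\label{rem:default}
The choice of $(\alpha,\beta)$ matters. Let $d=2$, with $\beta$ constant and $\alpha$ proportional to Lebesgue measure, as in the simulations of \citet{MKM}. The eigenvalues of $\nabla\Lambda(t)$ are then proportional to $\int_{-1}^1(1\pm y)(1-y^2)(1+ry)^{-1}dy$ for some $r\in[0,1)$. So $\mathcal M$ contains only matrices with condition number below $2$.
\end{remark}

\section{Spectral Density Inference}\label{sec:inference}

We regard spectral densities as functions of $x=\omega/\pi\in[0,1]$. The Bernstein-Hpd-Gamma prior is the law of
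\[
f=B\theta:=\sum_{j=0}^K\theta_jp_j,\qquad p_j(x)=\binom Kjx^j(1-x)^{K-j}.
\]
As in Theorem~4.8 of \citet{MKM}, we fix $0<\tau_0<\tau_1<\infty$ and condition on all eigenvalues of $f$ lying in $(\tau_0,\tau_1)$.

For observations $Z_1,\dots,Z_n\in\mathbb R^d$, let $N=\lceil n/2\rceil-1$, $x_i=2i/n$ and $\omega_i=\pi x_i$. Define $\tilde Z_i=n^{-1/2}\sum_tZ_te^{-\mathrm it\omega_i}$ and the periodogram $I_i=\tilde Z_i\tilde Z_i^*/(2\pi)$. The posterior $\Pi_n$ results from Whittle's likelihood, which is proportional to
\[
\prod_{i=1}^N\det f(x_i)^{-1}\exp\big(-\tr(f(x_i)^{-1}I_i)\big).
\]

Let $h_1,\dots,h_{l_0}$ be measurable real functions on $\mathcal S_d^+$. \citet{MKM} use the logarithms of the diagonal entries and the real and imaginary parts of the others. Let $\med_l(x)$ and $\mad_l(x)$ be the posterior median and median absolute deviation of $h_l(f(x))$. For $\gamma\in(0,1)$ and $\zeta>0$, set
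\[
\mathcal C_n(\zeta)=\big\{f:\ |h_l(f(x))-\med_l(x)|\le\zeta c_\gamma\mad_l(x)\text{ for all }x\in[0,1],\ l\le l_0\big\},
\]
where $c_\gamma$ is the smallest number for which $\Pi_n(\mathcal C_n(1))\ge1-\gamma$. Thus $\mathcal C_n(1)$ is the uniform credible region, and $\zeta$ inflates or shrinks it.

\section{Asymptotic Properties}\label{sec:asymp}

We use the dependence measure of \citet{Wu}. For $Z_t=\mathcal G((e_{t-h})_{h\in\mathbb Z})$ with iid $e_t$, let $\delta_q(h)$ be the $\mathbb L^q$ norm of the change in $Z_h$ when $e_0$ is replaced by an independent copy.

\begin{assumption}\label{ass}
Fix $s>1$, positive constants $\kappa,R,(C_q)_{q\ge2}$, and a compact set $\mathcal K\subset\mathcal M$ of matrices with eigenvalues in $(\tau_0,\tau_1)$. The functions $h_l$ are twice continuously differentiable near $\mathcal K$, with nonzero gradients on $\mathcal K$. The law of the time series belongs to the class $\mathcal P_s$ defined by:
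\begin{enumerate}
\item[(a)] $Z_t$ has the above form, mean zero and all moments, and $\sum_{|h|\ge\ell}\delta_q(h)\le C_q(1+\ell)^{-\kappa}$ for all $\ell\ge0$, $q\ge2$.
\item[(b)] The spectral density $f_0$ takes values in $\mathcal K$. As a periodic function, it has H\"older--Zygmund norm of order $s$ at most $R$.
\end{enumerate}
\end{assumption}

Write $L=\log n$ and fix $\delta>0$. We call $(k,M)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
k\ge(nL^3)^{2/(2s+1)},\qquad n^\delta k\le M\le n^{1/2-\delta}k^{1/4}.
\end{equation}
The bound on $k$ controls the approximation error. The lower bound on $M$ makes each weight nearly Gaussian. The upper bound keeps the pull towards the prior mean, of order $M/n$, below the noise level. If $\delta<(s-1)/(4s+2)$, an admissible choice for large $n$ is
\begin{equation}\label{eq:choice}
k=\lceil(nL^3)^{2/(2s+1)}\rceil,\qquad M=n^{1/4}k^{5/8}.
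\end{equation}
The effective dimension and the local noise level are
\[
J=\sqrt{k\log(n/M)},\qquad\sigma_n(x)^2=\frac{J/n}{\sqrt{x(1-x)}+1/J}.
\]
In the next two theorems, constants and limits are uniform over $\mathcal P_s$ and over admissible $(k,M)$.

\subsection{Bernstein--von Mises theorem}\label{sec:bvm}

\begin{thm}\label{th:bvm}
Let Assumption~\ref{ass} hold and let $(k,M)$ be admissible. There are constants $c,C>0$, a data-dependent function $\bar f_n$, and a centered Gaussian process $\GG_n$ whose law does not depend on the data, with
\[
C^{-1}|a|^2\sigma_n(x)^2\le\Var\ip a{\GG_n(x)}\le C|a|^2\sigma_n(x)^2,\qquad a\in\mathcal S_d,
\]
such that the following holds with probability at least $1-Cn^{-c}$.
\begin{enumerate}
\item[(a)] Given the data, $f\sim\Pi_n$ and $\GG_n$ can be coupled so that, with probability at least $1-Cn^{-c}$,
\[
\sup_{0\le x\le1}\frac{|f(x)-\bar f_n(x)-\GG_n(x)|}{\sigma_n(x)}\le Cn^{-c}.
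\]
\item[(b)] $\Pi_n\big(|f(x)-f_0(x)|\le C\sqrt L\,\sigma_n(x)\text{ for all }x\big)\ge1-Cn^{-c}$.
\end{enumerate}
\end{thm}

Under \eqref{eq:choice}, part (b) gives the contraction rate $n^{-s/(2s+1)}L^{5/4}$, both in $\mathbb L^2[0,1]$ and uniformly on compact subsets of $(0,1)$. This is the minimax rate up to logarithms. At the endpoints the bound is larger by a factor of order $\sqrt J$.

\subsection{Frequentist coverage}\label{sec:cov}

\begin{thm}\label{th:cov}
Let Assumption~\ref{ass} hold and let $(k,M)$ be admissible.
\begin{enumerate}
\item[(a)] The uniform credible region is honest: $\PP(f_0\in\mathcal C_n(1))\ge1-\gamma-CL^{-1/4}$.
\item[(b)] $\PP(f_0\in\mathcal C_n(\zeta))$ tends to $0$ for each $\zeta<1$ and to $1$ for each $\zeta>1$.
\item[(c)] The equal-tailed $(1-\gamma)$ credible interval for $h_l(f(x))$ has coverage tending to $1-\gamma$, uniformly in $x\in[0,1]$ and $l$.
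\item[(d)] With probability tending to one, all half-widths $c_\gamma\mad_l(x)$ lie between two positive constant multiples of $\sqrt L\,\sigma_n(x)$.
\end{enumerate}
\end{thm}

By (b), the radius selected by the posterior agrees to first order with that of an exact confidence region of the same shape. No correction for fourth-order cumulants is needed.

\subsection{Unknown smoothness}\label{sec:adapt}

Honest bands cannot in general adapt over full smoothness classes \citep{Low}, so we impose a self-similarity condition as in \citet{GN}. Let $\psi$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\mathsf V_r$ multiply the $h$th Fourier coefficient by $\psi(h/r)$. Let $\mathcal P_s^{\rm ss}$ consist of the laws in $\mathcal P_s$ with
\[
\|f_0-\mathsf V_rf_0\|_\infty\ge R^{-1}r^{-s}\quad\text{for all dyadic }r\ge R.
\]
With $I_{-i}=\overline{I_i}$, estimate $\mathsf D_r=(\mathsf V_{2r}-\mathsf V_r)f_0$ by
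\[
\hat{\mathsf D}_r(\omega)=\frac1n\sum_{0<|i|\le N}I_i\sum_h\Big(\psi\big(\tfrac h{2r}\big)-\psi\big(\tfrac hr\big)\Big)e^{\mathrm ih(\omega-\omega_i)}.
\]
Fix $s_1>1$. Among the dyadic $r\in[n^{1/(2s_1+2)},n^{1/3}]$, let $\hat r$ be the largest with $\|\hat{\mathsf D}_r\|_\infty>L\sqrt{r/n}$, or the smallest if there is none. Draw $\upsilon$ uniformly from $[0,1]$, independently of the data, and set
\[
\hat k=\big\lceil\min\{L^{\upsilon+j}:j\in\mathbb Z,\ L^{\upsilon+j}\ge\hat r^2L^4\}\big\rceil,\qquad\hat M=n^{1/4}\hat k^{5/8}.
\]

\begin{thm}\label{th:adapt}
Let Assumption~\ref{ass} hold with some $s\in(1,s_1]$, and compute the region $\hat{\mathcal C}_n(1)$ with $(\hat k,\hat M)$. Uniformly over $\mathcal P_s^{\rm ss}$, its coverage is at least $1-\gamma-o(1)$. With probability tending to one, its half-widths on any fixed compact subset of $(0,1)$ are at most $Cn^{-s/(2s+1)}L^2$. Probabilities refer jointly to the data and $\upsilon$.
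\end{thm}

\section{Illustration}\label{sec:ill}

For a Gaussian series, part (a) of Assumption~\ref{ass} follows from part (b). Indeed, $f_0^{1/2}$ is Lipschitz, so the series is a two-sided moving average whose coefficients have tail sums $O(\ell^{-1/2})$. The summability condition of \citet{MKM} with exponent $a>1$ gives smoothness $s=a$. By Lemma~\ref{lem:domain}, every series in their theory is therefore covered by ours for a suitable $(\alpha,\beta)$.

Part (a) is also preserved when a Lipschitz function of finitely many coordinates is applied and the result is centered. This gives nonlinear examples. The bivariate VAR(2) and VMA(1) models simulated by \citet{MKM}, with Gaussian or exponential innovations, are covered for every $s$ under the prior of Lemma~\ref{lem:domain}(a). Their Student-$t$ examples are excluded by our moment condition. At $s=2$, the choice \eqref{eq:choice} has $k\approx n^{2/5}$ and $M\approx n^{1/2}$ up to logarithms. It gives interior width $n^{-2/5}$, compared with their Hellinger rate $n^{-1/3}$.

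\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{ass}, a Bernstein-Hpd-Gamma prior with admissible degree and intensity yields honest uniform credible regions. We do not claim that the coverage in Theorem~\ref{th:cov}(a) converges to exactly $1-\gamma$. The results are asymptotic, and they do not apply to a fixed intensity, to a prior on $k$, or to spectral densities that leave the mean domain (see Remark~\ref{rem:default}). It would be useful to know how far the intensity can be lowered before coverage fails.

\appendix
\section{Proofs}

Throughout, $n$ is large, and $c,C>0$ are constants that may change from line to line. We write $X\prec Y$ if, for all $\epsilon,A>0$, eventually $\PP(|X|>n^\epsilon Y)\le n^{-A}$. Polynomially many such bounds hold simultaneously. From \eqref{eq:adm} we have $\delta<1/4$ and
\begin{equation}\label{eq:cons}
n^c\le k\le M\le n^{2/3},\quad J^3/n\le n^{-4\delta}L^{3/2},\quad nk^{-s}\le\sqrt k\,L^{-3},\quad M^2/n\le n^{-2\delta}\sqrt k.
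\end{equation}

We use the following facts about a probability measure $\mu\propto e^{-V}$ with $V\in C^2$.
\begin{enumerate}
\item[(F1)] If $\nabla^2V\ge c\,\mathrm{Id}$, then 1-Lipschitz functions are sub-Gaussian about their means with variance parameter $1/c$. Also, the Wasserstein distance satisfies $W_2(\nu,\mu)^2\le c^{-2}\E_\nu|\nabla\log(d\nu/d\mu)|^2$. See \citet{BGL}.
\item[(F2)] Let $e^{-\mathsf U(y)}=\int e^{-V(y,y')}dy'$. If $V$ is convex, so is $\mathsf U$ (Pr\'ekopa's theorem). If the second derivative of $V$ along $(a,a')$ is everywhere at most $C$, so is that of $\mathsf U$ along $a$. This follows by adding the two Jensen inequalities $\mathsf U(y\pm a)-\mathsf U(y)\le\E[V(y\pm a,y'\pm a')-V(y,y')\mid y]$.
\item[(F3)] If $(1-\epsilon)\mathrm{Id}\le\nabla^2V\le(1+\epsilon)\mathrm{Id}$ with $\epsilon\le1/2$, then $\mu$ is the law of $\xi+\Theta(\xi)$, where $\xi$ is standard normal and $\Theta$ is $\epsilon$-Lipschitz. Indeed, by the theorem of \citet{Caf} applied in both directions, the Brenier potential has Hessian between $(1+\epsilon)^{-1/2}\mathrm{Id}$ and $(1-\epsilon)^{-1/2}\mathrm{Id}$. See \citet[Theorem~1 and Remark~1]{CP}.
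\end{enumerate}

\subsection{Proofs of Section~\ref{sec:process}}

\begin{proof}[Proof of Lemma~\ref{lem:domain}]
Suppose that $|\nabla\Lambda|\to\infty$ at the boundary of $\mathcal T$. Then $\mathcal M$ is the interior of the convex support of the exponential family \citep[Theorem~9.2]{Bar}, that is, of the cone generated by the support of $\alpha$. The hypothesis holds for finitely supported $\alpha$, and so for $d=1$. It also holds in the second case of (a), where $\ip tU$ is uniformly distributed between the eigenvalues of $t$.

For (b), choose a finitely supported $\alpha_0$ whose cone contains $\mathcal K$ in its interior, and let $\Lambda_0$ belong to $(\alpha_0,1)$. Let $\mathcal T_1$ be a closed $\epsilon$-neighborhood of $(\nabla\Lambda_0)^{-1}(\mathcal K)$ inside the domain of $\Lambda_0$. Take a neighborhood $O$ of the atoms with $\ip tU\le1-c$ on $\mathcal T_1\times O$. Put $\beta=1$ on $O$ and $\beta=2+2\max_{\mathcal T_1}|t|$ elsewhere. Let $\alpha\to\alpha_0$ weakly through measures with densities of the required kind. Then $\Lambda\to\Lambda_0$ uniformly on $\mathcal T_1$. By strict convexity of $\Lambda_0$, eventually $\Lambda(t)-\ip t\theta$ has a local minimum within distance $\epsilon$ of $(\nabla\Lambda_0)^{-1}(\theta)$ for every $\theta\in\mathcal K$. Hence $\mathcal K\subset\mathcal M$.
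\end{proof}

\subsection{Proofs of Section~\ref{sec:bvm}}

We first treat the periodogram, the Bernstein basis and the prior separately. We then construct the surrogate posterior, locate its mean, and compare it with $\Pi_n$.

\subsubsection{Linear statistics of the periodogram}

Let $Y_i=I_i-f_0(x_i)$. For deterministic $G_i\in\mathcal S_d$, put $T(G)=\sum_{i=1}^N\ip{G_i}{Y_i}$. The next proof adapts arguments of \citet{LW}, \citet{CCK13} and \citet{Koi}.

\begin{lemma}\label{lem:per}
(a) $T(G)\prec(\sum_i|G_i|^2)^{1/2}$.

(b) Let at most $n^C$ sequences $G^\iota$ satisfy $\sum_i|G_i^\iota|^2\le C$, $\max_i|G_i^\iota|\le n^{-c_0}$ and $\sum_i|G_i^\iota|\le n^{1/2-c_0}$, where $c_0>0$. Let $X$ be centered Gaussian with
\[
\Cov(X_\iota,X_{\iota'})=\sum_i\tr\big(G_i^\iota f_0(x_i)G_i^{\iota'}f_0(x_i)\big)+O(n^{-c_0}).
\]
Then, for all $u$,
\[
\PP(\|X\|_\infty\le u-1/L)-n^{-c}\le\PP\big(\max_\iota|T(G^\iota)|\le u\big)\le\PP(\|X\|_\infty\le u+1/L)+n^{-c}.
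\]
\end{lemma}

\begin{proof}
Since $f_0$ is Lipschitz, Fej\'er's formula gives $\E Y_i=O(L/n)$, so the mean of $T(G)$ can be ignored. Stacking the observations, $\sum_i\ip{G_i}{I_i}=Z^TAZ$, where $A$ is the symmetric block circulant matrix with blocks $A_{tt'}=(2\pi n)^{-1}\Re\sum_iG_ie^{\mathrm i(t-t')\omega_i}$. It satisfies
\[
\|A\|_F^2\le C\sum_i|G_i|^2,\qquad\|A\|_{\rm op}\le C\max_i|G_i|,\qquad|A_{tt'}|\le n^{-1}\sum_i|G_i|.
\]
For a function $\xi$ of the innovations, let $\xi^{(u)}$ result from resampling $e_u$. Burkholder's inequality gives $\|\xi-\E\xi\|_q^2\le C\sum_u\|\xi-\xi^{(u)}\|_q^2$. Write $\mathsf d_q(Z)=\sum_h\delta_q(h)$. By Young's inequality, $\|a^TZ\|_q\le C\mathsf d_q(Z)|a|$. Now let $Z'$ be a second centered process with the same innovations, $A$ any matrix with block rows $A_{t\cdot}$, and $\xi=Z^TAZ'$. Then $\|\xi-\xi^{(u)}\|_q$ is at most $C\mathsf d_{2q}(Z')\sum_t\delta_{2q}(t-u)\|A_{t\cdot}\|_F$ plus a symmetric term. Using Young's inequality again,
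\begin{equation}\label{eq:HW}
\|Z^TAZ'-\E Z^TAZ'\|_q\le C\mathsf d_{2q}(Z)\mathsf d_{2q}(Z')\|A\|_F.
\end{equation}
This proves (a).

For (b), let $\ell=\lceil n^{\min(c_0/4,1/20)}\rceil$ and $Z_t'=\E[Z_t\mid e_{t-\ell},\dots,e_{t+\ell}]$. The dependence coefficients of $Z-Z'$ are at most $C\min(\delta_q(h),\ell^{-\kappa})$, so $\mathsf d_q(Z-Z')\le C\ell^{-c}$ with $c$ depending only on $\kappa$. Divide time into blocks of length $\ell^2$ separated by gaps of length $2\ell+1$, counting any leftover as a gap. Obtain $A_\iota'$ from $A_\iota$ by setting to zero the rows and columns in gaps and the entries within a single block. All block rows of $A_\iota$ have the same norm. Hence
\[
\|A_\iota-A_\iota'\|_F^2\le C/\ell+C\ell^2n^{-2c_0}\le C/\ell,\qquad\|A_\iota'\|_{\rm op}\le Cn^{-c_0}.
\]
By \eqref{eq:HW}, $T(G^\iota)-Z'^TA_\iota'Z'\prec n^{-c}$.

Approximate the indicator of $\{\|y\|_\infty\le u\}$, within a margin $1/(2L)$, by a smooth function $\phi$ whose derivatives of orders one to three have $\ell^1$ norms at most $L^C$. The soft maximum provides such a function \citep{CCK13}. Replace the independent blocks of $Z'$, one at a time, by Gaussian blocks with the same covariance. Each statistic is affine in the block being replaced, and the linear part has $\mathbb L^q$ norm $O(\ell^2n^{-1/2})$ for every $q$. By Taylor's formula, $\E\phi$ changes in total by at most $n^{\epsilon-1/2}\ell^4\le n^{-c}$.

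We are left with $T_\iota''=Z''^TA_\iota'Z''$, where $Z''\sim N(0,\Gamma')$ and $\Gamma'$ is block diagonal, zero on the gaps and bounded in operator norm. Gaussian integration by parts gives
\[
\E[T''_\iota g(T'')]=\sum_{\iota'}\E[\tau_{\iota\iota'}\partial_{\iota'}g(T'')],\qquad\tau_{\iota\iota'}=2Z''^TA_\iota'\Gamma'A_{\iota'}'Z''.
\]
Interpolation along $\sqrt tT''+\sqrt{1-t}X$ therefore yields
\[
|\E\phi(T'')-\E\phi(X)|\le L^C\E\max_{\iota,\iota'}|\tau_{\iota\iota'}-\Cov(X_\iota,X_{\iota'})|.
\]
Here $\tau_{\iota\iota'}-2\tr(A_\iota'\Gamma'A_{\iota'}'\Gamma')\prec\|A_\iota'\Gamma'A_{\iota'}'\|_F\le Cn^{-c_0}$.

Let $\Gamma^\circ$ be the block circulant matrix with symbol $2\pi f_0$. The corresponding matrix for $Z'$ differs from $\Gamma^\circ$ by $O(\ell^{-c})$ in operator norm, and from $\Gamma'$ only in a fraction $O(1/\ell)$ of the rows. Thus $\|A_\iota'\Gamma'-A_\iota\Gamma^\circ\|_F\le C\ell^{-c}$. Finally, Fourier diagonalization shows that $2\tr(A_\iota\Gamma^\circ A_{\iota'}\Gamma^\circ)$ is the sum in the statement.
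\end{proof}

\subsubsection{The Bernstein basis}

Let $\varphi_r$ be the orthonormal Legendre polynomials on $[0,1]$ and $u_r$ the orthonormal discrete Chebyshev polynomials on $\{0,\dots,K\}$. The map $B$ and its adjoint both preserve polynomial degrees, and $kBB^*$ is the Durrmeyer operator. With its eigenvalues \citep{Der},
\[
Bu_r=(\lambda_r/k)^{1/2}\varphi_r,\qquad\lambda_r=\prod_{i=1}^r\frac{k-i}{k+i}\le e^{-r^2/k}=(M/n)^{r^2/J^2}.
\]
For $r\le20J$, the last inequality is an equality up to a factor $1+o(1)$. We also use the classical bounds \citep{Sze,Nev}
\begin{equation}\label{eq:leg}
\varphi_r(x)^2\le Cn\sigma_n(x)^2/J\quad(r\le20J),\qquad\sum_{r\le J}\varphi_r(x)^2\ge cn\sigma_n(x)^2.
\end{equation}
Direct summation gives
\begin{equation}\label{eq:sig}
\|\sigma_n\|_\infty=J/\sqrt n,\qquad\sum_i\sigma_n(x_i)^2\le CJ,\qquad\sum_i\sigma_n(x_i)^4\le CJ^2L/n.
\end{equation}
Let $P$ be the orthogonal projection onto the span of $u_r$, $r\le20J$, acting entrywise on $\mathcal S_d^k$. For $w\in\mathcal S_d^k$, define
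\[
G_w=m^{-1/2}Bw,\qquad\|w\|_*^2=n\|G_w\|_2^2+n^{-20}|w|^2.
\]
Since $\lambda_r\le n^{-133}$ for $r>20J$, both $B(w-Pw)$ and its derivative are bounded by $n^{-60}|w|$. We discard this part without further comment.

\begin{lemma}\label{lem:poly}
(a) $|G_w(x)|\le C\sigma_n(x)\|w\|_*$ and $\|x(1-x)G_w'\|_2\le CJn^{-1/2}\|w\|_*$.

(b) For an operator-valued function $F$ with bounded Lipschitz norm,
\[
\Big|\sum_i\ip{G_w}{FG_{w'}}(x_i)-\frac n2\int_0^1\ip{G_w}{FG_{w'}}\Big|\le C\frac{J^2}n\|w\|_*\|w'\|_*.
\]

(c) $P_{jj}\ge1/k$ and $\sum_jP_{jj}^2\le CL^2$.
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:leg} and $\int x(1-x)\varphi_r'\varphi_{r'}'=r(r+1)1_{r=r'}$. The error in (b) is at most a constant times the supremum plus the total variation of the integrand. Now use (a) and the $\mathbb L^2$ Markov inequality, which gives $\|G_w'\|_2\le CJ^2n^{-1/2}\|w\|_*$.

The lower bound in (c) comes from $u_0$. For a unit vector $y$ in the range of $P$, the difference equation of the $u_r$ gives $\sum_i(i+1)(K-i)(y_{i+1}-y_i)^2\le CJ^2$. For $j\le K/2$ and $\ell=\lceil\sqrt{j+1}\rceil$, it follows that
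\[
y_j^2\le\frac1\ell+2\Big(\sum_{i=j}^{j+\ell}(y_{i+1}-y_i)^2\Big)^{1/2}\le C\sqrt{\frac L{j+1}}.
\]
The supremum of the left side over $y$ is $P_{jj}$. The indices $j>K/2$ are symmetric.
\end{proof}

We need a reference point that approximates $f_0$ to order $s$ and whose exponential tilt is a bounded linear functional of $f$.

\begin{lemma}\label{lem:ref}
There is a function $v:[0,1]\to\mathcal S_d$ with $\|v\|_\infty\le C$ such that the matrices $t_j=k\int p_jv$ lie in a fixed compact subset of $\mathcal T$, and such that $\theta_j^*=\nabla\Lambda(t_j)$ and $f_*=B\theta^*$ satisfy $\|f_*-f_0\|_\infty\le Ck^{-s/2}$.
\end{lemma}

\begin{proof}
Consider $\mathfrak Bg=\sum_jg(j/K)p_j$ and $\mathfrak Dg=\sum_j(k\int p_jg)p_j$. Let $\varrho(x,y)=|\arccos(1-2x)-\arccos(1-2y)|$, so that $\varrho(x,y)^2\le C(x-y)^2/(x(1-x))$. By the binomial and beta moments, both operators have the form $g\mapsto\E g(X_x)$ with $\E\varrho(X_x,x)^2\le C/k$. A polynomial $g$ of degree $q$ is $q\|g\|_\infty$-Lipschitz for $\varrho$, by Bernstein's inequality. So on such polynomials both operators are within $Cq/\sqrt k$ of the identity. For $r=\lfloor c\sqrt k\rfloor$ with $c$ small, they have degree-preserving inverses of norm at most $2$ on polynomials of degree at most $r$.

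By Jackson's theorem there are polynomials $g_q$ of degree $q$ with $\|g_q-f_0\|_\infty\le Cq^{-s}$. Put $g=\mathfrak B^{-1}g_r$. For $q\le r$,
\[
\|g-\mathfrak B^{-1}g_q\|_\infty\le Cq^{-s},\qquad\|\mathfrak B^{-1}g_q-g_q\|_\infty\le Cq/\sqrt k.
\]
Hence $\|g-f_0\|_\infty\to0$. A periodic function has H\"older--Zygmund smoothness $s$ exactly when its trigonometric approximation errors are $O(q^{-s})$ \citep[Chapter~7]{DL}. So $u\mapsto g((1-\cos u)/2)$ is bounded in that space. Composition with a smooth map preserves this property \citep[Theorem~2.87]{BCD}. Therefore some polynomial $\tilde g$ of degree $r$ is within $Cr^{-s}$ of $(\nabla\Lambda)^{-1}\circ g$.

Take $v=\mathfrak D^{-1}\mathfrak B\tilde g$. As the $p_j$ are linearly independent, $t_j=\tilde g(j/K)$. Thus $|\theta_j^*-g(j/K)|\le Cr^{-s}$, and $\|f_*-g_r\|_\infty\le Cr^{-s}$.
\end{proof}

Let $\Sigma_j=\nabla^2\Lambda(t_j)$ and $F(x)A=f_0(x)^{-1}Af_0(x)^{-1}$, and define $F_*$ likewise from $f_*$. The approximate posterior precision is
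\begin{equation}\label{eq:Q}
Q(w,w')=\sum_j\ip{w_j}{\Sigma_j^{-1}w_j'}+\frac n2\int_0^1\ip{G_w}{FG_{w'}}.
\end{equation}
We also write $Q$ for the associated operator. Note that $\|w\|_Q^2:=Q(w,w)\asymp|w|^2+n\|G_w\|_2^2$. Although $Q$ is badly conditioned, its inverse is nearly banded.

\begin{lemma}\label{lem:band}
The blocks of $Q^{-1}$ satisfy $\|(Q^{-1})_{jj'}\|\le Ce^{-c|j-j'|/J}$.
\end{lemma}

\begin{proof}
Let $(E_aw)_j=e^{aj}w_j$. The form of $p_j$ gives the identity
\[
G_{E_aw}(x)=(1-x+xe^a)^KG_w(x^{[a]}),\qquad x^{[a]}=\frac{xe^a}{1-x+xe^a}.
\]
Let $|a|\le1/J$. The product of the prefactors for $a$ and $-a$ is $1+O(ka^2)$. The maps $x\mapsto x^{[a]}$ form the flow of the vector field $x(1-x)$, and their Jacobians are bounded above and below. By Lemma~\ref{lem:poly}(a), $\|G_w(x^{[a]})-G_w(x)\|_2\le C|a|Jn^{-1/2}\|w\|_Q$. The first term of \eqref{eq:Q} is unchanged under $(w,w)\mapsto(E_aw,E_{-a}w)$. So for $|a|=c/J$ with $c$ small,
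\[
Q(E_aw,E_{-a}w)\ge\tfrac12Q(w,w)\ge c'|w|^2.
\]
Hence $\|E_aQ^{-1}E_{-a}\|\le C$ for both signs of $a$, which proves the claim.
\end{proof}

Let $b=\lceil C_0JL\rceil$ with $C_0$ large. Call $w$ \emph{local} if $\|w\|_Q\le1$ and $|w_j|\le n^{-20}$ outside some set of $3b$ consecutive indices. By Hoeffding's inequality, $|G_w|\le Cn^{-20}$ then holds outside a corresponding interval of length $Cb/k$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:L1}
\sum_i|G_w(x_i)|+n\int_0^1|G_w|\le C\sqrt{nb/k}\le C\sqrt n\,k^{-1/4}L^{3/4}\qquad(w\text{ local}).
\end{equation}

For $x\in[0,1]$ and $a\ne0$, define $\varsigma(x,a)>0$ and $w^{x,a}$ by
\[
\ip a{G_w(x)}=\varsigma(x,a)\,Q(w^{x,a},w)\quad\text{for all }w,\qquad\|w^{x,a}\|_Q=1.
\]
Then
\begin{equation}\label{eq:var}
\varsigma(x,a)\asymp|a|\sigma_n(x).
\end{equation}
The upper bound is Lemma~\ref{lem:poly}(a). For the lower bound, take $G_w=a\sum_{r\le J}\varphi_r(x)\varphi_r$, and use \eqref{eq:leg} and $M/\lambda_r\le Cn$ for $r\le J$.

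By Lemma~\ref{lem:band} and Hoeffding's inequality, $w^{x,a}$ is local, with its indices around $Kx$. Likewise $cQ^{-1}y$ is local for every unit vector $y$ supported on $b$ consecutive indices. So $|w|_\loc:=\sup\{|Q(w,w')|:w'\text{ local}\}$ satisfies
\begin{equation}\label{eq:loc}
|G_w(x)|\le C\sigma_n(x)|w|_\loc,\qquad\sum_{j\in A}|w_j|^2\le C|w|_\loc^2
\end{equation}
for every $x$ and every set $A$ of $3b$ consecutive indices.

\subsubsection{The tilted prior}

Put $z=\sqrt m(\theta-\theta^*)$, so that $f=f_*+G_z$. Let $q_j$ be the density of $z_j$ after the law of $\theta_j$ has been tilted by $e^{m\ip{t_j}{\theta_j}}$. It exists by the next proof, and has mean zero and covariance $\Sigma_j$. By the definition of $t_j$, the untruncated prior density of $z$ is proportional to
\[
\exp\Big(-M\int_0^1\ip v{G_z}\Big)\prod_jq_j(z_j).
\]
Set $\eta=n^{-\delta/4}$ and $\rho=\eta\sqrt m\ge n^{\delta/4}$. Let $\chi$ be a smooth cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

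\begin{lemma}\label{lem:prior}
(a) There is $V_j\in C^2(\mathcal S_d)$ with $e^{-V_j}=q_j$ on $\{|y|\le\rho\}$ and $\|\nabla^2V_j-\Sigma_j^{-1}\|\le C\eta$ everywhere. The moments of orders $0,1,2$ of $e^{-V_j}$ and $q_j$ differ by $O(e^{-c\rho^2})$.

(b) There is a log-concave function $\tilde q_j\ge q_j$ that equals $q_j$ on $\{|y|\le\rho\}$.
\end{lemma}

\begin{proof}
Let $\Lambda_j$ be the cumulant generating function of $q_j$. For $|u|\le c\sqrt m$, consider $q^u(y)=e^{\ip uy-\Lambda_j(u)}q_j(y)$. This tilt replaces $\beta$ by $\beta_u=\beta-\ip{t_j+u/\sqrt m}{\cdot}$, which is bounded above and below $\alpha$-almost everywhere. By \eqref{eq:cgf}, the characteristic function of $q^u$ has modulus
\[
\exp\Big(-\frac{\pi m}2\int\log\Big(1+\frac{\ip\xi U^2}{m\beta_u(U)^2}\Big)\alpha(dU)\Big)\le(1+c|\xi|^2/m)^{-cm},
\]
because the support of $\alpha$ spans $\mathcal S_d$. Its logarithm differs from that of the normal law with the same mean and covariance by $O(|\xi|^3/\sqrt m)$. By Fourier inversion, the two densities and their first two derivatives differ uniformly by $O(m^{-1/2})$.

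Given $|y|\le c_1\sqrt m$ with $c_1$ small, choose $u$ such that $q^u$ has mean $y$. Then $|u|\le C|y|$, and evaluation at $y$ gives
\[
-\nabla^2\log q_j(y)=\Sigma_j^{-1}+O\big((1+|y|)/\sqrt m\big),\qquad|\nabla\log q_j(y)|\le C(1+|y|),
\]
as well as $\log q_j(0)=O(1)$. Optimizing $q_j(y)\le Ce^{\Lambda_j(u)-\ip uy}$ over $u$ gives, for all $y$,
\begin{equation}\label{eq:tail}
q_j(y)\le C\exp\big(-c\min(|y|^2,\sqrt m|y|)\big).
\end{equation}
Let $V_j$ be the second-order Taylor polynomial of $-\log q_j$ at $0$, plus $\chi(|y|/\rho)$ times the remainder. The remainder has Hessian $O(\eta)$ on $\{|y|\le2\rho\}$. With \eqref{eq:tail}, this proves (a).

Let $\log\tilde q_j$ be the infimum of the tangent planes of $\log q_j$ at points of $\{|y|\le\rho\}$. On $\{|y|\le c_1\sqrt m\}$ each plane dominates $\log q_j$ by concavity. Outside this ball each plane is at least $-C\rho|y|$, and dominates by \eqref{eq:tail}. This proves (b).
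\end{proof}

\subsubsection{The surrogate posterior and its mean}

Let $\ell_i(g)=\log\det(f_*(x_i)+g)+\tr((f_*(x_i)+g)^{-1}I_i)$. On the truncation set, the unnormalized posterior density of $z$ is
\begin{equation}\label{eq:post}
e^{-W(z)}\prod_jq_j(z_j),\qquad W(z)=\sum_i\big(\ell_i(G_z(x_i))-\ell_i(0)\big)+M\int_0^1\ip v{G_z}.
\end{equation}
Let $R_i(g)$ be $\chi(|g|/\eta)$ times the remainder of the second-order Taylor expansion of $\ell_i$ at $0$. Then $\nabla R_i(0)=0$ and
\begin{equation}\label{eq:R}
\|\nabla^2R_i(g)\|\le C(1+|I_i|)\min(\eta,|g|).
\end{equation}
Replace the remainders in $W$ by the $R_i$ and add $n^{-20}|z|^2$. The result is
\[
\bar W(z)=-S(z)+D(z)+\frac n4\int_0^1\ip{G_z}{FG_z}+\frac12H(z,z)+\sum_iR_i(G_z(x_i))+n^{-20}|z|^2,
\]
where
\begin{align*}
S(w)&=\sum_i\ip{Y_i}{F_*(x_i)G_w(x_i)},\\
D(w)&=\sum_i\ip{f_*-f_0}{F_*G_w}(x_i)+M\int_0^1\ip v{G_w},\\
H(w,w')&=\sum_i\ip{G_w(x_i)}{\nabla^2\ell_i(0)G_{w'}(x_i)}-\frac n2\int_0^1\ip{G_w}{FG_{w'}}.
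\end{align*}
By Lemma~\ref{lem:ref}, \eqref{eq:cons} and \eqref{eq:L1}, the deterministic term satisfies
\begin{equation}\label{eq:D}
|D(w)|\le C\sqrt J\|w\|_*\ \text{ for all }w,\qquad|D(w)|\le CL^{-3/4}\ \text{ for local }w.
\end{equation}
Define $\hat z$ by $Q(\hat z,\cdot)=S$, and fix $\varepsilon=\delta/100$.

By Markov's inequality for polynomials of degree less than $k$, the suprema over $x$ below can be taken over a grid of $n^C$ points, with negligible error. We do so whenever we use a union bound or Lemma~\ref{lem:per}(b).

\begin{lemma}\label{lem:event}
There is an event $\mathcal E$ of probability at least $1-1/n$ on which, for all $w,w',i,j,x$,
\begin{gather*}
|I_i|\le n^\varepsilon,\qquad|S(w)|\le n^\varepsilon\sqrt J\|w\|_*,\qquad|H(w,w')|\le n^{\varepsilon-1/2}J\|w\|_*\|w'\|_*,\\
|G_{\hat z}(x)|\le n^\varepsilon\sigma_n(x),\qquad|\hat z_j|^2\le n^\varepsilon P_{jj}.
\end{gather*}
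Moreover, on $\mathcal E$ the projection of $(Y_i)$ onto the polynomials in $x_i$ of degree at most $JL^2$ has squared norm at most $n^\varepsilon J$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:per}(a) repeatedly. The bounds on $I_i$ and on the projection are immediate. For $S$, expand $G_w$ in the functions $\varphi_r/\sqrt n$, $r\le20J$. The squared coefficients of $S$ sum to $\prec\sum_i\sigma_n(x_i)^2$.

Next, $\nabla^2\ell_i(0)$ is the sum of $F(x_i)$, a deterministic term $O(k^{-s/2})$, and a term linear in $Y_i$ with bounded coefficients. In the same basis, the form arising from the last term has squared Frobenius norm $\prec\sum_i\sigma_n(x_i)^4$. Now \eqref{eq:sig}, \eqref{eq:cons} and Lemma~\ref{lem:poly}(b) give the bounds on $S$ and $H$.

We have $\ip a{G_{\hat z}(x)}=\varsigma(x,a)S(w^{x,a})\prec|a|\sigma_n(x)$. Finally, let $|a|=1$ and let $a^{(j)}$ be the vector with $a$ in position $j$ and zeros elsewhere. Then $\ip a{\hat z_j}=S(w)$ for $w=Q^{-1}a^{(j)}$. With $w^0=(\Sigma_ja)^{(j)}$, this $w$ minimizes
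\[
y\mapsto\sum_{j'}\ip{(y-w^0)_{j'}}{\Sigma_{j'}^{-1}(y-w^0)_{j'}}+\frac n2\int_0^1\ip{G_y}{FG_y}.
\]
Comparison with $y=w^0-Pw^0$ shows $\|w\|_*^2\le CP_{jj}$. Hence $S(w)\prec P_{jj}^{1/2}$.
\end{proof}

From now on we work on $\mathcal E$. Let $V(z)=\sum_jV_j(z_j)+\bar W(z)$, and let $\mu\propto e^{-V}$ be the surrogate posterior. Lemmas~\ref{lem:poly}, \ref{lem:prior} and \ref{lem:event} and \eqref{eq:R} give, at every point,
\begin{equation}\label{eq:hess}
0\le\ip w{\nabla^2\bar W\,w}\le C\|w\|_*^2,\qquad(1-C\eta n^\varepsilon)Q\le\nabla^2V\le(1+C\eta n^\varepsilon)Q.
\end{equation}
Let $\bar z=\E_\mu z$ and $\Delta=\bar z-\hat z$. The non-Gaussian part of the prior enters through $\psi_j(y)=\nabla V_j(y)-\Sigma_j^{-1}y$, which is $C\eta$-Lipschitz. About $\sqrt k$ weights influence each value of $f$, so a bound of order $\eta$ for each $\E_\mu\psi_j$ would not suffice. The next lemma supplies the necessary cancellation.

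\begin{lemma}\label{lem:cavity}
$|\E_\mu\psi_j(z_j)|\le C\eta(n^\varepsilon P_{jj}+|\Delta_j|)$.
\end{lemma}

\begin{proof}
Let $\nu_h\propto e^{-V_j+\ip h\cdot}$. Integration by parts gives
\[
\Psi(h):=\E_{\nu_h}\psi_j=h-\Sigma_j^{-1}\E_{\nu_h}y.
\]
By Lemma~\ref{lem:prior}(a), $\Psi(0)$ and $\Psi'(0)$ are $O(e^{-c\rho^2})$. The derivatives $\Psi'(h)$ and $\Psi''(h)$ are joint cumulants of $\psi_j$ with one or two copies of $y$, so they are $O(\eta)$ by (F1). Therefore
\begin{equation}\label{eq:Psi}
|\Psi(h)|\le C\eta\min(|h|,|h|^2)+Ce^{-c\rho^2}.
\end{equation}

The law of $z_j$ under $\mu$ is $\nu\propto e^{-V_j-\mathsf U}$, where $e^{-\mathsf U}$ is the integral of $\exp(-\bar W-\sum_{j'\ne j}V_{j'})$ over the other coordinates. Suppose first that $P_{jj}\le1/2$. For $|a|=1$, the vector $w=(a^{(j)}-Pa^{(j)})/(1-P_{jj})$ satisfies
\[
w_j=a,\qquad\sum_{j'\ne j}|w_{j'}|^2\le2P_{jj},\qquad\|w\|_*^2\le Cn^{-20}.
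\]
So (F2) and \eqref{eq:hess} give $0\le\nabla^2\mathsf U\le CP_{jj}$. Take $h=-\E_\nu\nabla\mathsf U$. By (F1),
\[
W_2(\nu,\nu_h)^2\le C\E_\nu|\nabla\mathsf U+h|^2\le CP_{jj}^2.
\]
Thus $|\E_\nu\psi_j-\Psi(h)|\le C\eta P_{jj}$ and $|\E_{\nu_h}y-\bar z_j|\le CP_{jj}$. The second bound and \eqref{eq:Psi} give $|h|\le C(|\bar z_j|+P_{jj})$. It follows that
\[
|\E_\nu\psi_j|\le C\eta\big(P_{jj}+\min(|\bar z_j|,|\bar z_j|^2)\big).
\]
If $P_{jj}>1/2$, the same bound follows from $|\E_\nu\psi_j-\Psi(0)|\le C\eta(1+|\bar z_j|)$. To conclude, use $\min(|\bar z_j|,|\bar z_j|^2)\le4|\hat z_j|^2+2|\Delta_j|$ and Lemma~\ref{lem:event}.
\end{proof}

\begin{lemma}\label{lem:mean}
$|\Delta|_\loc\le CL^{-3/4}$.
\end{lemma}

\begin{proof}
The identity $\E_\mu\nabla V=0$ reads
\begin{equation}\label{eq:mean}
\begin{split}
-Q(\Delta,w)={}&D(w)+\sum_j\ip{\E_\mu\psi_j}{w_j}+\big[H(\bar z,w)+2n^{-20}\ip{\bar z}w\big]\\
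&+\sum_i\ip{\E_\mu\nabla R_i(G_z(x_i))}{G_w(x_i)}.
\end{split}
\end{equation}
Let $\|w\|_Q\le1$. Since $\|\hat z\|_Q\le Cn^\varepsilon\sqrt J$, the third term is at most $Cn^{\varepsilon-1/2}J(n^\varepsilon\sqrt J+\|\Delta\|_Q)$.

For the fourth term, write $G_z=G_\Delta+g$. By (F1) and Lemma~\ref{lem:event}, $\E_\mu|g(x)|^2\le Cn^{2\varepsilon}\sigma_n(x)^2$. By \eqref{eq:R},
\[
|\nabla R_i(G_z)|\le Cn^\varepsilon\big(|g|^2+|G_\Delta|\min(\eta,|G_\Delta|)\big).
\]
With \eqref{eq:sig}, the fourth term is at most $Cn^{4\varepsilon-1/2}J+Cn^\varepsilon\min(\eta,\|G_\Delta\|_\infty)\|\Delta\|_Q$.

First take the supremum over all such $w$. By Lemmas~\ref{lem:cavity} and \ref{lem:poly}(c), the second term is at most $C\eta(n^\varepsilon L+\|\Delta\|_Q)$. Together with \eqref{eq:D}, this gives $\|\Delta\|_Q\le C\sqrt J+o(1)\|\Delta\|_Q$. Hence $\|\Delta\|_Q\le C\sqrt J$.

Now restrict to local $w$. By \eqref{eq:loc}, the second term is at most $C\eta(n^\varepsilon L+|\Delta|_\loc)$, and $\|G_\Delta\|_\infty\le CJn^{-1/2}|\Delta|_\loc$. So \eqref{eq:mean} and \eqref{eq:D} yield
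\[
|\Delta|_\loc\le CL^{-3/4}+Cn^{4\varepsilon}\big(\eta+(J^3/n)^{1/2}\big)(1+|\Delta|_\loc).
\]
By \eqref{eq:cons}, the coefficient of $1+|\Delta|_\loc$ is $O(n^{-c})$.
\end{proof}

\subsubsection{Comparison with the posterior}

\begin{lemma}\label{lem:tv}
The posterior law of $z$ is within $n^{-10}$ of $\mu$ in total variation.
\end{lemma}

\begin{proof}
Let $\Omega=\{\max_j|z_j|\le\rho\}$ and $\mathcal B=\{\|G_z\|_\infty\le\eta\}$. Then $\Omega\subset\mathcal B$, and $\mathcal B$ lies in the truncation set. On the posterior support, the $\theta_j$ are positive semidefinite and $\sum_j\theta_j=k\int f$. So $|z|\le Cn$ there, and the support lies in $n^2\Omega$. On its intersection with $\mathcal B$, we have $W=\bar W+O(n^{-17})$.

Lemmas~\ref{lem:event} and \ref{lem:mean} give $|\bar z_j|\le Cn^\varepsilon$, so (F1) yields
\begin{equation}\label{eq:box}
\mu(\Omega/2)\ge1-e^{-c\rho^2}.
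\end{equation}
On $\Omega$, the density \eqref{eq:post} equals $e^{-V}(1+O(n^{-17}))$. It remains to bound its integrals over $\mathcal B\setminus\Omega$ and $\mathcal B^c$, relative to that over $\Omega$.

\emph{The set $\mathcal B\setminus\Omega$.} Let $\tilde\mu$ have the log-concave density $e^{-\bar W}\prod_j\tilde q_j$. It equals $e^{-V}$ on $\Omega$ and dominates half of \eqref{eq:post} on $\mathcal B$. By Pr\'ekopa's theorem, $r\mapsto\log\tilde\mu(r\Omega)$ is concave. With \eqref{eq:box},
\[
\frac{\tilde\mu(n^2\Omega)}{\tilde\mu(\Omega)}\le\Big(\frac{\tilde\mu(\Omega)}{\tilde\mu(\Omega/2)}\Big)^{2n^2}\le1+e^{-c\rho^2}.
\]

\emph{The set $\mathcal B^c$.} For $f=f_*+G_z$ in the support, with all functions evaluated at $x_i$,
\[
\ell_i(G_z)-\ell_i(0)=\Big[\log\frac{\det f}{\det f_*}+\tr(f^{-1}f_*)-d\Big]+\ip{f^{-1}-f_*^{-1}}{Y_i+f_0-f_*}.
\]
By the eigenvalue bounds, the bracket is at least $c|G_z|^2$, and $|f^{-1}-f_*^{-1}|\le C|G_z|$. Both $f$ and $f_*$ are within $n^{-50}$ of polynomials of degree at most $20J$. A Neumann series with $CL$ terms shows that $f^{-1}-f_*^{-1}$ is within $n^{-10}$ of a polynomial of degree at most $JL^2$. The projection bound of Lemma~\ref{lem:event}, the Cauchy--Schwarz inequality, Lemma~\ref{lem:poly}(b) and \eqref{eq:cons} now give
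\[
W(z)\ge c\|z\|_*^2-C(n^\varepsilon J+nk^{-s}+M^2/n)\ge c\|z\|_*^2-Cn^\varepsilon J.
\]
Outside $\mathcal B$, Lemma~\ref{lem:poly}(a) gives $\|z\|_*^2\ge c\eta^2n/J^2\ge n^{3\delta}J$. So the integral of \eqref{eq:post} over $\mathcal B^c$ is at most $\exp(-cn^{3\delta}J)$.

\emph{The set $\Omega$.} By \eqref{eq:box} and Lemma~\ref{lem:prior}(a), the integral over $\Omega$ is $(1+o(1))\E_0e^{-\bar W}$, where $\E_0$ refers to the product law proportional to $\prod_je^{-V_j}$. By Lemma~\ref{lem:event}, \eqref{eq:D} and \eqref{eq:hess}, $\bar W(z)\le C\|z\|_*^2+Cn^{2\varepsilon}J$. This is at most $Cn^{2\varepsilon}J$ when $|Pz|\le n^{-1/2}$ and $|z|\le n$.

Under the product law, $Pz$ lies in a space of dimension at most $CJ$, and $\E_0|Pz|^2\le CJ$. By (F2), its density $e^{-\mathsf U}$ has $\nabla^2\mathsf U\le C$. Hence, for $|y|\le1$,
\[
\mathsf U(y)\le\E_0\big[\mathsf U(Pz)+\ip{\nabla\mathsf U(Pz)}{y-Pz}+C|y-Pz|^2\big]\le CJ.
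\]
Here the entropy is bounded by that of a Gaussian law, and the middle term has negative mean by integration by parts. So $|Pz|\le n^{-1/2}$ has probability at least $e^{-CJL}$, while $|z|>n$ has probability at most $e^{-cn^2}$. The integral over $\Omega$ is therefore at least $\exp(-Cn^{2\varepsilon}J)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bvm}]
By \eqref{eq:hess} and (F3), $\mu$ is the law of $\bar z+Q^{-1/2}(\xi+\Theta(\xi))$, where $\Theta$ is $C\eta n^\varepsilon$-Lipschitz and $\E\Theta(\xi)=0$. Set
\[
\bar f_n=f_*+G_{\bar z},\qquad\GG_n=G_{Q^{-1/2}\xi}.
\]
Then $\Var\ip a{\GG_n(x)}=\varsigma(x,a)^2$, and \eqref{eq:var} gives the variance bounds. The contribution of $\Theta$ to $\ip a{f(x)}/\varsigma(x,a)$ is $\ip{Q^{1/2}w^{x,a}}{\Theta(\xi)}$. This is a centered $C\eta n^\varepsilon$-Lipschitz function of $\xi$. Gaussian concentration, a union bound and Lemma~\ref{lem:tv} prove (a).

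Lemmas~\ref{lem:ref} and \ref{lem:mean}, with \eqref{eq:cons} and \eqref{eq:loc}, give uniformly in $x$ and $a$
\begin{equation}\label{eq:center}
\frac{\ip a{\bar f_n(x)-f_0(x)}}{\varsigma(x,a)}=S(w^{x,a})+O(L^{-3/4}).
\end{equation}
For local $w$, the weights $F_*(x_i)G_w(x_i)$ of $S(w)$ satisfy the conditions of Lemma~\ref{lem:per}(b), by Lemma~\ref{lem:poly} and \eqref{eq:L1}. The approximating Gaussian variables can be given the covariance
\begin{equation}\label{eq:sampcov}
\frac n2\int_0^1\ip{G_w}{FG_{w'}},
\end{equation}
so their variances are at most one. Letting $a$ run through a basis, we get $|\bar f_n-f_0|\le C\sqrt L\sigma_n$ with probability $1-O(n^{-c})$. The same bound holds for $\GG_n$, and (b) follows from (a).
\end{proof}

\subsection{Proofs of Section~\ref{sec:cov}}

The posterior covariance $Q(w,w')$ exceeds the sampling covariance \eqref{eq:sampcov} by the first term of \eqref{eq:Q}. We show that this excess is small for point evaluations.

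\begin{lemma}\label{lem:excess}
Uniformly in $x$ and $a$, the vector $w=w^{x,a}$ satisfies $\sum_j\ip{w_j}{\Sigma_j^{-1}w_j}\to0$.
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1/4)$. Let $\vartheta(r)$ be $0$ for $r\le(1-2\epsilon)J$, $1$ for $r\ge(1-\epsilon)J$, and linear in between. Let $\vartheta$ act as a multiplier on the bases $(u_r)$ and $(\varphi_r)$. For $y=\vartheta^2w$ we have $G_y=\vartheta^2G_w$, and the definition of $w^{x,a}$ gives
\[
\sum_j\ip{w_j}{\Sigma_j^{-1}w_j}=\sum_j\ip{w_j}{\Sigma_j^{-1}(w-y)_j}+\frac{\ip a{G_y(x)}}{\varsigma(x,a)}-\frac n2\int_0^1\ip{FG_w}{\vartheta^2G_w}.
\]
Write $G_w=\sum_rg_r\varphi_r$, so that $\sum_r(n+M/\lambda_r)|g_r|^2\le C$. The first term tends to zero, because
\[
|w-y|^2\le C\max_{r\le(1-\epsilon)J}\frac M{n\lambda_r}\le C(M/n)^\epsilon.
\]
For the second term, the Cauchy--Schwarz inequality and \eqref{eq:leg} give
\[
|G_y(x)|^2\le C\sum_{r>(1-2\epsilon)J}\frac{\varphi_r(x)^2}{n+M/\lambda_r}\le(C\epsilon+o(1))\sigma_n(x)^2,
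\]
since $n\lambda_r/M\le(M/n)^{2\epsilon}$ for $r\ge(1+\epsilon)J$.

As $F$ is positive, the third term, with its sign, is at most $C\|\vartheta F-F\vartheta\|$ in the operator norm of $\mathbb L^2$. Approximate the Lipschitz function $F$ within $C/q$ by a polynomial of degree $q$. In the Legendre basis, multiplication by this polynomial has bounded entries and bandwidth $q$. So the commutator has norm at most $C/q+Cq^2/(\epsilon J)$, which tends to zero for $q=\lceil J^{1/3}\rceil$. Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cov}]
For $\iota=(x,l)$, let $a_\iota=\nabla h_l(f_0(x))$, $\varsigma_\iota=\varsigma(x,a_\iota)$ and $w_\iota=w^{x,a_\iota}$. Put
\[
T_\iota=S(w_\iota),\qquad X_\iota=\ip{a_\iota}{\GG_n(x)}/\varsigma_\iota.
\]
The process $X$ has unit variances and covariance $Q(w_\iota,w_{\iota'})$. By \eqref{eq:Q}, it has the law of a sum $X'+X''$ of independent centered Gaussian processes, where $X'$ has covariance \eqref{eq:sampcov}. Lemma~\ref{lem:per}(b) compares $T$ with $X'$. By Lemma~\ref{lem:excess}, $\max_\iota\Var X''_\iota\to0$, so $\E\|X''\|_\infty=o(\sqrt L)$.

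Since $w_\iota$ is local, the correlations of $X$ are $O(n^{-19})$ at distances above $Cb/k$. There are $n^c$ points with such spacing. Sudakov's minoration and a union bound therefore give
\begin{equation}\label{eq:EX}
c\sqrt L\le\E\|X\|_\infty\le C\sqrt L.
\end{equation}

Work on $\mathcal E$. Theorem~\ref{th:bvm}(a), \eqref{eq:center} and Taylor's formula show that, with coupling probability $1-O(n^{-c})$ and uniformly in $\iota$,
\begin{equation}\label{eq:lin}
\frac{h_l(f(x))-h_l(f_0(x))}{\varsigma_\iota}=T_\iota+b_\iota+X_\iota+O(n^{-c}).
\end{equation}
Here $b_\iota=O(L^{-3/4})$ depends on the data but not on the posterior draw. Let $c_*$ be the upper quartile of the standard normal law. Then
\[
\frac{\med_l(x)-h_l(f_0(x))}{\varsigma_\iota}=T_\iota+b_\iota+O(n^{-c}),\qquad\frac{\mad_l(x)}{\varsigma_\iota}=c_*+O(n^{-c}).
\]
Let $\mathsf q(p)$ be the $p$-quantile of $\|X\|_\infty$, which is deterministic. By the definition of $c_\gamma$, for some $c>0$ and all $\iota$,
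\begin{equation}\label{eq:width}
\mathsf q(1-\gamma-n^{-c})-n^{-c}\le\frac{c_\gamma\mad_l(x)}{\varsigma_\iota}\le\mathsf q(1-\gamma+n^{-c})+n^{-c}.
\end{equation}
By Gaussian concentration, both bounds equal $\E\|X\|_\infty+O(1)$. With \eqref{eq:var} and \eqref{eq:EX}, this proves (d).

For (a), put $u=\mathsf q(1-\gamma-n^{-c})$. On $\mathcal E$, the region covers $f_0$ whenever $\|T\|_\infty\le u-CL^{-3/4}$. Lemma~\ref{lem:per}(b) and Anderson's inequality give
\begin{align*}
\PP(f_0\in\mathcal C_n(1))&\ge\PP(\|X'\|_\infty\le u-CL^{-3/4})-Cn^{-c}\\
&\ge\PP(\|X\|_\infty\le u-CL^{-3/4})-Cn^{-c}.
\end{align*}
A centered Gaussian process with unit variances satisfies $\PP(|\|X\|_\infty-u|\le\epsilon)\le4\epsilon(\E\|X\|_\infty+1)$ \citep[Corollary~2.1]{CCK14}. So the right side is at least $1-\gamma-CL^{-1/4}$.

For (b), Gaussian concentration, \eqref{eq:EX} and $\E\|X''\|_\infty=o(\sqrt L)$ give $\|X'\|_\infty/\E\|X\|_\infty\to1$ in probability. By Lemma~\ref{lem:per}(b), the same holds for $\|T\|_\infty$. Now compare with \eqref{eq:width}.

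For (c), \eqref{eq:lin} shows that the interval covers when $|T_\iota|$ is below the normal $(1-\gamma/2)$-quantile and fails when it is above, up to a margin $o(1)$. Apply Lemma~\ref{lem:per}(b) to the single index $\iota$, and use $\Var X'_\iota\to1$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:adapt}}

\begin{proof}[Proof of Theorem~\ref{th:adapt}]
Replacing $I_i$ by $f_0(x_i)$ in $\hat{\mathsf D}_r$ gives $\mathsf D_r+O(r/n)$, where the error comes from aliasing and the omitted frequencies $0,\pi$. After multiplication by $\sqrt{n/r}$, the weights of the remaining part have bounded sum of squares, maximum $O(\sqrt{r/n})$ and absolute sum $O(\sqrt{n/r})$. By Lemma~\ref{lem:per}(b), with probability tending to one,
\[
\|\hat{\mathsf D}_r-\mathsf D_r\|_\infty\le C\sqrt{rL/n}
\]
for all dyadic $r$ in the search range.

Smoothness gives $\|\mathsf D_r\|_\infty\le Cr^{-s}$. Moreover, $f_0-\mathsf V_rf_0$ is the sum of the $\mathsf D_{r'}$ over dyadic $r'\ge r$. So self-similarity provides, for each dyadic $r\ge R$, an $r'\in[r,Cr]$ with $\|\mathsf D_{r'}\|_\infty\ge cr^{-s}$. Consequently, on the above event,
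\[
r_*/C\le\hat r\le Cr_*,\qquad r_*=(n/L^2)^{1/(2s+1)}.
\]
The logarithm of $\hat r^2L^4$ to base $L$ thus lies in a deterministic interval of length $O(1/\log L)$. With probability tending to one, $\upsilon+\mathbb Z$ misses this interval. Given such a $\upsilon$, on the above event $\hat k$ equals a deterministic number $k_\upsilon$ with
\[
cr_*^2L^4\le k_\upsilon\le Cr_*^2L^5.
\]
Since $(nL^3)^{2/(2s+1)}=r_*^2L^{10/(2s+1)}$ and $s>1$, the pair $(k_\upsilon,n^{1/4}k_\upsilon^{5/8})$ is admissible for any fixed $\delta<(s-1)/(4s+2)$. Apply Theorem~\ref{th:cov}(a) and (d) conditionally on $\upsilon$, and integrate. On compact subsets of $(0,1)$, the half-widths are at most $C(r_*L^4/n)^{1/2}\le Cn^{-s/(2s+1)}L^2$.
\end{proof}

\end{document}
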